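\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{Sharp Regret Against Direct Control for Contextual\\
Electricity Pricing with a Library of Household Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A grid operator posts one tariff a day and sees only aggregate demand. How much
does it lose relative to a planner who knows and controls every household? We
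study this question in the contextual indifference-set model of Shang et
al.~(2026). We assume that households come, in unknown proportions, from a known
and possibly infinite library of bounded convex models, and that each day's convex
grid cost is known before pricing. Ties must be negligible or be broken by a small
quadratic surcharge. Let $K$ bound the relative entropy of the population with
respect to a prior on the library. With noiseless feedback and consumption scaled
to the unit ball, a rule that never explores has total regret at most $\beta K$ for
$\beta$-smooth costs, over any horizon and any sequence of contexts. For
$G$-Lipschitz costs such as peak demand, its regret over $T$ days is at most
$G\sqrt{2KT}$. The surcharge adds an arbitrarily small amount to these bounds. In the
worst case over libraries both constants are asymptotically optimal, and with noisy
feedback we obtain the optimal rates. Finally, under Gaussian noise, with at least
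two periods, and for libraries containing a fully flexible household, average regret
can vanish uniformly over all populations if and only if the bill of a single
household has finite sequential fat-shattering dimension at every scale.
\end{abstract}

\section{Introduction}

As wind and solar generation grow, the hours in which electricity is plentiful
change from one day to the next. Households could absorb much of this variation,
since a house can be cooled early and a battery can be charged late. An operator who
knew every household's requirements and controlled its devices could exploit this
flexibility fully. In practice the operator announces prices and reads a meter.

\citet{mehrabi} showed that, in a large population and under a differentiability
condition, the right price does as well as direct control. \citet{shang} observed that
the right price depends on the weather, and proposed to learn a map from contexts to
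prices using aggregate demand alone. Their simulations are encouraging. Their theory
covers the expressive power of the network and the stationary points of an auxiliary
clustering problem. It leaves open the question on which the program rests: does the
grid cost incurred while learning approach that of direct control, and how fast?

An example shows that a better analysis of their training objective would not be
enough. There are two periods. Net load before storage is $(1+x,1-x)$, where
$|x|\le1/4$ describes the weather. Every household has a battery that adds $(v,-v)$
with $|v|\le1/2$, and grid risk is the Euclidean norm. Direct control chooses $v=-x$.
The dual objective used by \citet{shang} is maximized by the same flat price for every
$x$. Any price that is not exactly flat sends all batteries to $v=\pm1/2$. A price rule
can therefore be arbitrarily close to optimal in training and still lose a fixed
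amount every day.

Our approach is to learn the composition of the population. The operator keeps a
weighted collection of simulated households, posts the price that is optimal for this
collection, and then corrects the weights using the observed aggregate load. The
simulated population need not converge to the real one. It only has to predict demand
at the posted price, because a correct prediction there certifies that the price is
optimal. This uses an input that \citet{shang} do not require, namely a library of
possible household models. It uses no information about any particular household.
With convex indifference sets in the unit ball, and convex costs known a day ahead,
we prove the following.

\begin{enumerate}
\item \emph{Bounded regret.} Suppose the population has relative entropy at most $K$
with respect to the operator's prior, and ties are negligible or are broken by a
quadratic surcharge. With noiseless feedback, total regret against direct control is
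at most $\beta K$ for $\beta$-smooth costs and $G\sqrt{2KT}$ for $G$-Lipschitz costs,
plus an arbitrarily small surcharge term (Theorem~\ref{thm:main}). The bounds do not
involve the number of periods, the dimension of the context, or the regularity of the
optimal price map. The theorem also covers noisy feedback.

\item \emph{Arbitrary populations.} Suppose a single household depends in a Lipschitz
way on $k$ parameters, as standard lighting, HVAC and battery models do. Then for smooth
costs with bounded gradient, noiseless feedback and a surcharge $1/T$, regret is
$O(k\log T)$ for every population, finite or infinite (Theorem~\ref{thm:param}).

\item \emph{Optimality.} In the worst case over libraries, the constants in item~1
cannot be improved as $T\to\infty$. For $K\ge1$ the noisy bounds are optimal up to a
universal factor (Theorem~\ref{thm:lower}).

\item \emph{A characterization.} Suppose there are at least two periods, feedback has
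Gaussian noise, and the library contains a fully flexible household. For smooth costs with
bounded gradient, tariffs can match direct control asymptotically, uniformly over
populations, exactly when the bill of \emph{one} household has finite sequential
fat-shattering dimension at every scale (Theorem~\ref{thm:char}). In this sense,
heterogeneity and aggregate metering are no obstacle to learning.
\end{enumerate}

Section~\ref{sec:pricing} gives the model, the algorithm and the main bound.
Section~\ref{sec:devices} treats finite populations, approximate libraries and concrete
devices. Section~\ref{sec:limits} contains the lower bounds and the characterization.
The longer proofs are in the appendices.

\subsection{Related work}

We use the model of \citet{mehrabi} in the contextual form given by \citet{shang}. The
former learn a single price for a time-homogeneous environment. \citet{roth} likewise learn
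welfare-maximizing prices for a fixed distribution of buyers. That an optimal
linear price need not induce optimal battery dispatch is known; see \citet{lee}.

Many regret bounds for demand response assume a parametric aggregate response.
\citet{jia} and \citet{khezeli} treat affine demand. \citet{bregere} track targets by
splitting a homogeneous population among finitely many tariffs, with mean consumption
linear in known features. Closest to our model are \citet{tucker}, who write aggregate
load as an unknown combination of known appliance clusters and analyze Thompson sampling
with finitely many prices and i.i.d.\ contexts from a finite set. Closest to our question
are \citet{jalota}, who learn equilibrium prices for one commodity with strongly convex
costs. They obtain constant regret in a fixed environment, $O(\sqrt T)$ when demand
varies, and sublinear regret with contexts. Their criteria include unmet demand and
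payments, so their rates are not directly comparable with ours. \citet{liu} fit a single
virtual battery to the responses of a fleet. We know of no earlier horizon-free regret
bound against direct control for general indifference sets and arbitrary contexts, and
of no earlier characterization of when this benchmark can be learned.

Several of our tools are classical. The weight update and its relative-entropy analysis
are those of exponentiated gradient regression \citep{kivinen}; \citet{honguyen} use
online methods to fit mixtures of consumer types to aggregate choices. Self-consistent
forecasts were obtained from Brouwer's theorem by \citet{grunberg}. For linear systems,
self-tuning regulators track a target without identifying the plant, because tracking
error equals prediction error \citep{astrom,goodwin}. Lemma~\ref{lem:oneday} is an
analogue in which weak duality replaces that identity. General reductions from contextual
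bandits to regression do need exploration \citep{foster}. The square-root rate under noise
is familiar from convex aggregation \citep{tsybakov}, and uniform convergence of demand
over prices was studied by \citet{hsu}. The dimension in Section~\ref{sec:limits} and the
construction of experts from it are due to \citet{rakhlin}, building on
\citet{bendavid}. Using noise to make a fat-shattering condition necessary goes back to
\citet{bartlett}.

\section{Pricing against direct control}\label{sec:pricing}

There are $T$ days with $d$ periods each. We write $|\cdot|$ for the Euclidean norm,
$\B\subset\R^d$ for its closed unit ball, and $d_H$ for Hausdorff distance. Logarithms are
natural, and $c,C$ are positive universal constants. Consumption is measured relative to a
known reference profile, in units for which every household's profile lies in $\B$.

\begin{enumerate}[label=\roman*)]
\item \textbf{Consumers.} A \emph{library} is a measurable space $\Theta$ of types. In
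context $x\in\mathcal X$, type $\theta$ has a nonempty compact convex indifference set
$R_\theta(x)\subset\B$, measurable in $\theta$. Its bill under a linear price $p$ is
\[
h_\theta(x,p)=\min_{q\in R_\theta(x)}p\cdot q .
\]
A \emph{population} is a probability measure $\mu$ on $\Theta$; for finitely many
households it is their empirical distribution. On day $t$ all households face the same
price $p$ and the same surcharge $\kappa_t\ge0$, and type $\theta$ chooses
\begin{equation}\label{eq:response}
q_{\theta,t}(p)\in\arg\min_{q\in R_\theta(x_t)}\Big\{p\cdot q+\frac{\kappa_t}2|q|^2\Big\},
\end{equation}
with ties broken lexicographically. Linear pricing is the case $\kappa_t=0$. For a
probability measure $w$ we put $q_{w,t}(p)=\int q_{\theta,t}(p)\,w(d\theta)$.

\item \textbf{Grid operator.} The operator knows the library but not $\mu$. An arbitrary
sequence of contexts $x_t$ and convex costs $F_t:\R^d\to\R$ is fixed in advance. On day $t$
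the operator sees $(x_t,F_t)$ and posts $(p_t,\kappa_t)$. Average demand is
$q_t=q_{\mu,t}(p_t)$, and the operator observes only $y_t=q_t+\xi_t$. Conditionally on
everything up to and including the day's tariff, $\xi_t$ has mean zero and
$\E|\xi_t|^2\le s^2$. Feedback is \emph{noiseless} if $s=0$.
\end{enumerate}

Direct control can produce any element of the compact convex set $R_\mu(x)$ of averages
$\int z_\theta\,\mu(d\theta)$ with $z_\theta\in R_\theta(x)$. The regret is
\[
\Reg_T=\sum_{t=1}^T\Big\{F_t(q_t)-\min_{q\in R_\mu(x_t)}F_t(q)\Big\}.
\]
The benchmark knows the population and reoptimizes every day. Each summand is nonnegative.

A grid risk $\rho$ and renewable supply $r_t$ correspond to $F_t(q)=\rho(q-r_t)$. If
$(\xi_t,r_t)$ has a known law that does not depend on the tariff, one may take
$F_t(q)=\E\rho(q+\xi_t-r_t)$. The benchmark is then day-ahead direct control under the same
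forecast errors. We call $F_t$ \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz, and
\emph{normalized} if it is $1$-smooth and $|\nabla F_t|\le1$ on $\B$. A normalized cost
contributes at most $2$ to the regret.

\subsection{Contextual pricing from a self-consistent forecast}

The operator starts with a prior $\nu$ on the library. The example in the introduction
shows that ties need some attention. Either alternative below is enough, and the first is
always available.

\begin{assumption}\label{as:ties}
On each day $t$, either \textup{(a)} $\kappa_t>0$, or \textup{(b)} $\kappa_t=0$ and there
is a compact convex set $\mathcal Q_t$ containing every $R_\theta(x_t)$ such that, for each
$p\in\nabla F_t(\mathcal Q_t)$, the minimizer in \eqref{eq:response} is unique for
$\nu$-almost every $\theta$.
\end{assumption}

\begin{algorithm}[ht]
\caption{Day-Ahead Pricing with a Reweighted Population}\label{alg}
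\begin{algorithmic}[1]
\Require Prior $w_1=\nu$, step size $\eta\in(0,1]$, surcharges $\kappa_t$.
\For{$t=1,\dots,T$}
\State \textbf{Pricing.} Observe $(x_t,F_t)$. Solve $p_t=\nabla F_t(\hat q_t)$,
$\hat q_t=q_{w_t,t}(p_t)$, and post $(p_t,\kappa_t)$.
\State \textbf{Operation.} Observe the average load $y_t$.
\State \textbf{Learning.} Set
$w_{t+1}(d\theta)\propto\exp\{\eta\,(y_t-\hat q_t)\cdot q_{\theta,t}(p_t)\}\,w_t(d\theta)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:exist}
For $\beta$-smooth costs under Assumption~\ref{as:ties}, the pricing step has exactly one
solution.
\end{lemma}

When $\nu$ has finite support, the pricing equations are the optimality conditions for
minimizing $F_t(\sum_\theta w_t(\theta)z_\theta)+\frac{\kappa_t}2\sum_\theta
w_t(\theta)|z_\theta|^2$ over $z_\theta\in R_\theta(x_t)$. Each day thus requires one convex
program. The next lemma explains why no exploration is needed.

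\begin{lemma}\label{lem:oneday}
Let $F_t$ be $\beta$-smooth, let $\hat q\in\R^d$, and put $p=\nabla F_t(\hat q)$ and
$q=q_{\mu,t}(p)$. Then
\[
F_t(q)-\min_{z\in R_\mu(x_t)}F_t(z)\le\frac\beta2|q-\hat q|^2+\frac{\kappa_t}2 .
\]
\end{lemma}
\begin{proof}
Let $z\in R_\mu(x_t)$. Integrating the optimality inequality in \eqref{eq:response} gives
$p\cdot q\le p\cdot z+\kappa_t/2$. Convexity and smoothness then give
\[
F_t(z)\ge F_t(\hat q)+p\cdot(z-\hat q)\ge F_t(\hat q)+p\cdot(q-\hat q)-\frac{\kappa_t}2
\ge F_t(q)-\frac\beta2|q-\hat q|^2-\frac{\kappa_t}2.\qedhere
\]
\end{proof}

For $K>0$ define
\[
\cE_T(K)=2K+3s\sqrt{KT},\qquad \eta_K=\min\Big\{1,\sqrt{K/(s^2T)}\Big\},\qquad
\bar\kappa=\frac12\sum_{t=1}^T\kappa_t,
\]
with $\eta_K=1$ when $s=0$. Checking the two cases of the minimum shows that
\begin{equation}\label{eq:tune}
2K/\eta_K+\eta_Ks^2T\le\cE_T(K).
\end{equation}

\begin{theorem}\label{thm:main}
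Suppose $\KL(\mu\|\nu)\le K$, and take $\eta=\eta_K$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If the costs are $\beta$-smooth and Assumption~\ref{as:ties} holds, then
Algorithm~\ref{alg} satisfies
\[
\E\,\Reg_T\le\frac\beta2\,\cE_T(K)+\bar\kappa .
\]
\item If the costs are $G$-Lipschitz, run Algorithm~\ref{alg} on
$\tilde F_t(q)=\min_z\{F_t(z)+\frac\beta2|q-z|^2\}$ with $\beta=G\sqrt{T/\cE_T(K)}$. If
Assumption~\ref{as:ties} holds for $\tilde F_t$, the regret for the original costs satisfies
\[
\E\,\Reg_T\le G\sqrt{T\,\cE_T(K)}+\bar\kappa .
\]
\end{enumerate}
For $s=0$ these bounds are $\beta K+\bar\kappa$ and $G\sqrt{2KT}+\bar\kappa$. They then hold
deterministically, even if contexts and costs are chosen adaptively.
\end{theorem}

Lemma~\ref{lem:exist} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}. No
term deteriorates as the surcharge shrinks. In the noiseless smooth case, the choices
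$\eta=1$ and $\kappa_t=\eps2^{-t}$ use neither $K$ nor $T$, and the regret over an infinite
horizon is at most $\beta\,\KL(\mu\|\nu)+\eps$. For a library of $N$ types with uniform prior,
$K=\log N$ works for every population.

The risk in the simulator of \citet{shang} has the form $\rho(z)=(z^\top\Gamma z)^{1/2}$ with
$\Gamma\succ0$. Apply part~(a) to $F_t(q)=\frac12\rho(q-r_t)^2$. If direct control never
brings the risk below some $\rho_0>0$, each day's excess in $\rho$ is at most $1/\rho_0$ times
the excess in $F_t$. With noiseless feedback the total excess risk is then at most
$(\lambda_{\max}(\Gamma)K+\bar\kappa)/\rho_0$.

Prices can also carry out the decisions of any other controller, whatever its objective.

\begin{corollary}\label{cor:track}
Let $s=0$ and $\KL(\mu\|\nu)\le K$. On each day a controller proposes a profile $u_t$,
possibly adaptively. Let $u_t^*$ be its projection onto $R_\mu(x_t)$. Under
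Assumption~\ref{as:ties}, Algorithm~\ref{alg} with $\eta=1$ and $F_t(q)=\frac12|q-u_t|^2$ satisfies
$\sum_{t\le T}|q_t-u_t^*|^2\le2K+2\bar\kappa$ for every $T$.
\end{corollary}
\begin{proof}
Since $q_t\in R_\mu(x_t)$, we have $|q_t-u^*_t|^2\le|q_t-u_t|^2-|u_t^*-u_t|^2$. Apply
Theorem~\ref{thm:main}(a).
\end{proof}

\section{Finite populations and household device modeling}\label{sec:devices}

A finite population has infinite relative entropy with respect to an atomless prior, and a
simulator only approximates real households. The following inequality handles both issues.

\begin{proposition}\label{prop:oracle}
Let the costs be $\beta$-smooth and let Assumption~\ref{as:ties} hold. Let the true population
$\mu$ be arbitrary, possibly on a different library from $\nu$. For every $\eta\in(0,1]$ and
every $\tilde\mu$ with $\KL(\tilde\mu\|\nu)\le K$, Algorithm~\ref{alg} satisfies
\[
\E\,\Reg_T\le\beta\Big(\frac{2K}\eta+\eta s^2T
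+2\,\E\sum_{t=1}^T|q_{\mu,t}(p_t)-q_{\tilde\mu,t}(p_t)|^2\Big)+\bar\kappa .
\]
\end{proposition}

The proof is in Appendix~\ref{app:main}. The other results of this section are proved in
Appendix~\ref{app:finite}.

\subsection{Sampled households}

Part~(a) below concerns finitely many real households facing one linear price. Part~(b) shows
that, under a density bound, the number of simulated households needed does not depend on the
dimension of the type.

\begin{corollary}\label{cor:sample}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let the population consist of $n$ independent draws from $\mu_0$, where
$\KL(\mu_0\|\nu)\le K$. Suppose every $R_\theta(x)$ is a polytope with at most $V$ vertices, the
costs are $\beta$-smooth, and Assumption~\ref{as:ties}\textup{(b)} holds on every day. With
$\eta=\eta_K$, the regret against direct control of these $n$ households satisfies
\[
\E\,\Reg_T\le\beta\,\cE_T(K)+C\beta\,Td\log(2nV)/n .
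\]
\item Suppose $d\mu/d\nu\le\Lambda$ and the costs are normalized. Replace $\nu$ by the uniform
distribution on $M$ independent draws from it. With $K=\log(2\Lambda)$, $\eta=\eta_K$ and
$\kappa_t=1/T$,
\[
\E\,\Reg_T\le\cE_T(K)+\tfrac12+C\,T\Lambda d\log(2MT)/M .
\]
\end{enumerate}
\end{corollary}

\subsection{Arbitrary populations}

We now drop all assumptions on how types are distributed.

\begin{theorem}\label{thm:param}
Let $\Theta\subset[0,1]^k$, and suppose that
$d_H(R_\theta(x),R_{\theta'}(x))\le A\|\theta-\theta'\|_\infty$ for all $x,\theta,\theta'$, where
$A\ge1$. Put $K=k\log(2AT^2)$. There is a finitely supported prior such that Algorithm~\ref{alg},
with $\eta=\eta_K$ and $\kappa_t=1/T$, satisfies $\E\,\Reg_T\le\cE_T(K)+9$ for every population
and all sequences of contexts and normalized costs. With noiseless feedback,
\[
\Reg_T\le2k\log(2AT^2)+9 .
\]
\end{theorem}

A population of $n$ such households has $nk$ unknown parameters, but the bound counts only $k$.
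Nothing is assumed about how the sets depend on the context.

To apply this to the devices of \citet{shang}, define a \emph{storage device} by a state equation
\[
S_j=aS_{j-1}+c_j+\sum_i g_i\,q^{(i)}_j,\qquad j=1,\dots,d,
\]
with upper and lower bounds on each $S_j$ and each $q^{(i)}_j$. Its consumption is
$\sum_iq^{(i)}$, where $i$ ranges over finitely many modes. A power-limited HVAC system has
indoor temperature as its state, heating and cooling as its modes, and $c_j$ determined by the
weather. A battery with linear charging has one mode. A \emph{standard household} is the
Minkowski sum of an inflexible profile and a fixed number of storage devices.

\begin{proposition}\label{prop:devices}
Consider a library of standard households.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose all coefficients, bounds, initial states and inflexible profiles are bounded and
Lipschitz in $\theta\in\Theta\subset[0,1]^k$, uniformly in $x$, and that $a$ and $|g_i|$ are
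bounded below by a positive constant. Then the hypothesis of Theorem~\ref{thm:param} holds for
some $A$.
\item Suppose each device has one mode, with $g_1\ne0$, and its coefficient $a>0$ has an atomless
law under $\nu$. Suppose no coordinate of $\nabla F_t$ vanishes on the closed convex hull of
$\bigcup_\theta R_\theta(x_t)$. Then Assumption~\ref{as:ties}\textup{(b)} holds with $\kappa_t=0$.
\end{enumerate}
\end{proposition}

Batteries with $a=1$ fall under (a) but not (b), in line with the example in the introduction.

If the operator has no device model at all, it can use the library of all continuous ones. The
next result turns universal approximation into a guarantee on incurred cost, though without a rate.

\begin{corollary}\label{cor:universal}
Let $\mathcal X$ be a compact metric space. Let $\Theta$ consist of all $d_H$-continuous maps from
$\mathcal X$ to nonempty compact convex subsets of $\B$, with the uniform metric. There is one
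prior $\nu$ such that Algorithm~\ref{alg}, with $\eta=T^{-1/2}$ and any constant surcharge
$\kappa\in(0,1]$, satisfies $\limsup_T\E\,\Reg_T/T\le\kappa/2$ for every Borel population and all
sequences of contexts and normalized costs.
\end{corollary}

\section{Theoretical limits}\label{sec:limits}

\subsection{Optimality of the regret bounds}

\begin{theorem}\label{thm:lower}
Fix $d,T\ge1$ and $K,\beta,G>0$. In each case below there are a finite library, a prior $\nu$, a
context sequence and an admissible noise law with the following property. For each of the costs
$F_t(q)=\frac\beta2|q|^2$ and $F_t(q)=G\|q\|_\infty$, and every randomized pricing rule, some
population with $\KL(\mu\|\nu)\le K$ forces at least the stated expected regret.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $s=0$ and $T>2K$, the two lower bounds are
\[
\big(1-\sqrt{2K/T}\big)^2\,\beta K\qquad\text{and}\qquad\big(1-\sqrt{2K/T}\big)\,G\sqrt{2KT}.
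\]
\item If $s\ge0$ and $K\ge1$, they are
\[
c\,\beta\min\{T,\cE_T(K)\}\qquad\text{and}\qquad c\,G\min\big\{T,\sqrt{T\,\cE_T(K)}\big\}.
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, allows arbitrary nonlinear tariffs. Together with
Theorem~\ref{thm:main}, it shows that with smooth costs and noiseless feedback, each nat of
missing information about the population costs exactly $\beta$ in the long-run worst case.

\subsection{Which household models can be learned}

Theorem~\ref{thm:lower} concerns the worst library. We now fix the library. Consider a complete
binary tree of depth $L$ whose internal nodes carry triples $(x,p,a)$ with $x\in\mathcal X$,
$|p|=1$ and $a\in\R$. A path $\sigma\in\{\pm1\}^L$ visits triples $(x_j,p_j,a_j)$, the $j$th of
which depends only on $\sigma_{<j}$. The tree is \emph{$\gamma$-shattered} if for every path there
is a type $\theta_\sigma$ with
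\[
\sigma_j\big(h_{\theta_\sigma}(x_j,p_j)-a_j\big)\ge\gamma,\qquad j=1,\dots,L .
\]
Let $D(\gamma)$ be the supremum of the depths of such trees. Up to the convention for the scale,
this is the sequential fat-shattering dimension \citep{rakhlin} of a single household's bill.

Let $\mathcal V_T$ be the minimax expected regret when the $\xi_t$ are independent
$\mathcal N(0,s^2I/d)$. The infimum is over randomized rules posting $(p_t,\kappa_t)$. The
supremum is over all populations and all sequences of contexts and normalized costs.

\begin{theorem}\label{thm:char}
Let $d\ge2$ and $s>0$, and suppose the library contains a type $\circ$ with $R_\circ(x)=\B$ for
all $x$. For $\gamma\in(0,1]$ put
\[
\ell=\big\lceil4d\log(1+s^{-2})\big\rceil,\qquad
K_\gamma=1+D(\gamma)\log\big(1+T(3/\gamma)^{d+1}\big).
\]
Then
\[
c\,\gamma^4\min\big\{T,\lfloor D(\gamma)/\ell\rfloor\big\}\;\le\;\mathcal V_T\;\le\;
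\cE_T(K_\gamma)+26\,T\sqrt\gamma .
\]
In particular, $\mathcal V_T/T\to0$ if and only if $D(\gamma)<\infty$ for every $\gamma>0$.
\end{theorem}

The proof is in Appendix~\ref{app:char}. The upper bound does not use the type $\circ$. The lower
bound needs some flexibility, since regret is zero if every set is a singleton. It uses only two
households, one of known type. Hence, if one unknown household can be priced alongside one known
flexible household, then every population from the library can be priced.

Theorems~\ref{thm:main} and~\ref{thm:char} complement each other. Suppose a fixed load switches on
when the temperature exceeds a personal real-valued threshold. Binary search gives
$D(\gamma)=\infty$ for small $\gamma$, so in the setting of Theorem~\ref{thm:char} no rule succeeds
uniformly over populations. Theorem~\ref{thm:main} still applies whenever the population has
bounded density with respect to the prior.

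\section{Discussion}

The optimal price can be a very irregular function of the weather, while demand is always linear in
the distribution of household types. Marginal-cost pricing lets the operator work with this linear
structure, because the loss relative to direct control is bounded by the forecast error at a single
price. The statistical difficulty is then governed by the complexity of one household.

The results have limitations. The rates require a library, and errors in it enter through
Proposition~\ref{prop:oracle}. A very small surcharge breaks ties only if households optimize
accurately. The prior in Theorem~\ref{thm:param} has size exponential in $k$, and
Corollary~\ref{cor:sample}(b) avoids this only under a density bound. We do not know whether the
factor $\log T$ in Theorem~\ref{thm:param} is necessary, and the two sides of
Theorem~\ref{thm:char} differ in their dependence on $\gamma$. We have not tested the algorithm in a
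grid simulator.

Two extensions appear to need new ideas. One is a common shock that households observe but the
operator does not, in which case direct control is generally the wrong benchmark. The other is
households that plan across days or try to influence future prices.

\begin{thebibliography}{99}
\small
\bibitem[{\AA}str\"om and Wittenmark(1973)]{astrom} {\AA}str\"om, K.~J. and Wittenmark, B. (1973).
On self tuning regulators. \emph{Automatica}, 9.
\bibitem[Bartlett et~al.(1996)]{bartlett} Bartlett, P.~L., Long, P.~M., and Williamson, R.~C. (1996).
Fat-shattering and the learnability of real-valued functions. \emph{J. Comput. System Sci.}, 52.
\bibitem[Ben-David et~al.(2009)]{bendavid} Ben-David, S., P\'al, D., and Shalev-Shwartz, S. (2009).
Agnostic online learning. \emph{COLT}.
\bibitem[Br\'eg\`ere et~al.(2019)]{bregere} Br\'eg\`ere, M., Gaillard, P., Goude, Y., and Stoltz, G.
(2019). Target tracking for contextual bandits: Application to demand side management.
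arXiv:1901.09532.
\bibitem[Foster and Rakhlin(2020)]{foster} Foster, D.~J. and Rakhlin, A. (2020). Beyond UCB: Optimal
and efficient contextual bandits with regression oracles. \emph{ICML}.
\bibitem[Goodwin et~al.(1980)]{goodwin} Goodwin, G.~C., Ramadge, P.~J., and Caines, P.~E. (1980).
Discrete-time multivariable adaptive control. \emph{IEEE Trans. Automat. Control}, 25.
\bibitem[Grunberg and Modigliani(1954)]{grunberg} Grunberg, E. and Modigliani, F. (1954). The
predictability of social events. \emph{J. Political Economy}, 62.
\bibitem[Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan(2021)]{honguyen} Ho-Nguyen, N. and
K{\i}l{\i}n\c{c}-Karzan, F. (2021). Dynamic data-driven estimation of nonparametric choice models.
\emph{Operations Research}, 69.
\bibitem[Hoffman(1952)]{hoffman} Hoffman, A.~J. (1952). On approximate solutions of systems of linear
inequalities. \emph{J. Res. Nat. Bur. Standards}, 49.
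\bibitem[Hsu et~al.(2016)]{hsu} Hsu, J., Morgenstern, J., Rogers, R., Roth, A., and Vohra, R. (2016).
Do prices coordinate markets? \emph{STOC}.
\bibitem[Jalota et~al.(2023)]{jalota} Jalota, D., Sun, H., and Azizan, N. (2023). Online learning for
equilibrium pricing in markets under incomplete information. arXiv:2303.11522.
\bibitem[Jia et~al.(2014)]{jia} Jia, L., Tong, L., and Zhao, Q. (2014). An online learning approach to
dynamic pricing for demand response. arXiv:1404.1325.
\bibitem[Khezeli and Bitar(2017)]{khezeli} Khezeli, K. and Bitar, E. (2017). An online learning
approach to buying and selling demand response. arXiv:1707.07342.
\bibitem[Kivinen and Warmuth(1997)]{kivinen} Kivinen, J. and Warmuth, M.~K. (1997). Exponentiated
gradient versus gradient descent for linear predictors. \emph{Information and Computation}, 132.
\bibitem[Lee et~al.(2021)]{lee} Lee, J., Henriquez-Auba, R., Poolla, B.~K., and Callaway, D.~S. (2021).
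Pricing and energy trading in peer-to-peer zero marginal-cost microgrids. arXiv:2103.13530.
\bibitem[Liu et~al.(2026)]{liu} Liu, J., Chen, C., Ai, X., Fang, J., Wang, J., and Wen, J. (2026).
Mean-field learning for storage aggregation. arXiv:2601.21039.
\bibitem[Mehrabi et~al.(2024)]{mehrabi} Mehrabi, M., Karaduman, O., and Wager, S. (2024). Optimal
mechanisms for demand response: An indifference set approach. arXiv:2409.07655.
\bibitem[Pinelis(1994)]{pinelis} Pinelis, I. (1994). Optimum bounds for the distributions of
martingales in Banach spaces. \emph{Ann. Probab.}, 22.
\bibitem[Rakhlin et~al.(2015)]{rakhlin} Rakhlin, A., Sridharan, K., and Tewari, A. (2015). Online
learning via sequential complexities. \emph{J. Mach. Learn. Res.}, 16.
\bibitem[Roth et~al.(2017)]{roth} Roth, A., Slivkins, A., Ullman, J., and Wu, Z.~S. (2017).
Multidimensional dynamic pricing for welfare maximization. \emph{EC}.
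\bibitem[Shang et~al.(2026)]{shang} Shang, J., Mehrabi, M., Zhou, X., Saleh, M., Bernstein, A., and
Wager, S. (2026). Learning to price electricity for optimal demand response. arXiv:2610.00755.
\bibitem[Tsybakov(2003)]{tsybakov} Tsybakov, A.~B. (2003). Optimal rates of aggregation. \emph{COLT}.
\bibitem[Tucker et~al.(2019)]{tucker} Tucker, N., Moradipari, A., and Alizadeh, M. (2019). Constrained
Thompson sampling for real-time electricity pricing with grid reliability constraints.
arXiv:1908.07964.
\end{thebibliography}

\appendix

\section{Proofs of Lemma~\ref{lem:exist}, Theorem~\ref{thm:main} and
Proposition~\ref{prop:oracle}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
If $\kappa_t>0$, put $\mathcal Q_t=\B$; all minimizers in \eqref{eq:response} are then unique. Limit
points of minimizers are minimizers, so $q_{\theta,t}$ is continuous at every price where the
minimizer is unique. Since $w_t\ll\nu$, dominated convergence shows that $q_{w_t,t}$ is continuous at
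every point of $\nabla F_t(\mathcal Q_t)$. Thus $q\mapsto q_{w_t,t}(\nabla F_t(q))$ maps $\mathcal Q_t$
continuously into itself, and Brouwer's theorem gives a solution.

Let $(p,\hat q)$ and $(p',\hat q')$ be two solutions. Adding the two optimality inequalities of each
type and integrating gives $(p-p')\cdot(\hat q-\hat q')\le0$. The gradient of a convex $\beta$-smooth
function satisfies $(p-p')\cdot(\hat q-\hat q')\ge|p-p'|^2/\beta$. Hence $p=p'$, and so
$\hat q=\hat q'$.
\end{proof}

\begin{lemma}\label{lem:forecast}
Let $\KL(\tilde\mu\|\nu)\le K$ and $\eta\in(0,1]$. In Algorithm~\ref{alg}, put $e_t=q_t-\hat q_t$ and
$b_t=q_t-q_{\tilde\mu,t}(p_t)$. Then
\begin{equation}\label{eq:forecast}
\E\sum_{t=1}^T\big(|e_t|^2-2e_t\cdot b_t\big)\le\frac{2K}\eta+\eta s^2T .
\end{equation}
If $s=0$, this holds along every trajectory.
\end{lemma}
\begin{proof}
Put $g_t=y_t-\hat q_t=e_t+\xi_t$. Under $w_t$, the variable $g_t\cdot q_{\theta,t}(p_t)$ lies in
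$[-|g_t|,|g_t|]$ and has mean $g_t\cdot\hat q_t$. By the update rule and Hoeffding's lemma,
\begin{align*}
\KL(\tilde\mu\|w_{t+1})-\KL(\tilde\mu\|w_t)
&=-\eta\,g_t\cdot q_{\tilde\mu,t}(p_t)+\log\int e^{\eta g_t\cdot q_{\theta,t}(p_t)}\,w_t(d\theta)\\
&\le-\eta\,g_t\cdot(e_t-b_t)+\frac{\eta^2}2|g_t|^2 .
\end{align*}
Summing over $t$ and using $\KL\ge0$ gives, along every trajectory,
\[
\sum_t\big\{2g_t\cdot(e_t-b_t)-\eta|g_t|^2\big\}\le2K/\eta .
\]
The vectors $e_t,b_t$ are determined before $\xi_t$ is drawn. The conditional expectation of the $t$th
term is therefore at least $(2-\eta)|e_t|^2-2e_t\cdot b_t-\eta s^2$. Since $2-\eta\ge1$, the claim
follows. If $s=0$, then $g_t=e_t$ and no expectation is needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\tilde\mu=\mu$, so that $b_t=0$. By \eqref{eq:tune} and \eqref{eq:forecast},
$\E\sum_t|e_t|^2\le\cE_T(K)$. Summing Lemma~\ref{lem:oneday} over $t$ proves (a).

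The Moreau envelope $\tilde F_t$ is convex and $\beta$-smooth. Since $F_t$ is $G$-Lipschitz,
$\tilde F_t\le F_t\le\tilde F_t+G^2/(2\beta)$. By (a), the expected regret for the original costs is at
most $\frac\beta2\cE_T(K)+TG^2/(2\beta)+\bar\kappa$. The stated choice of $\beta$ proves (b). For $s=0$
every step holds along every trajectory.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Neither Lemma~\ref{lem:oneday} nor Lemma~\ref{lem:forecast} uses any relation between the libraries
carrying $\mu$ and $\nu$. Substituting $2e_t\cdot b_t\le\frac12|e_t|^2+2|b_t|^2$ into
\eqref{eq:forecast} gives
$\frac12\E\sum_t|e_t|^2\le2K/\eta+\eta s^2T+2\E\sum_t|b_t|^2$. Now apply Lemma~\ref{lem:oneday}.
\end{proof}

\section{Proofs for Section~\ref{sec:devices}}\label{app:finite}

For normalized costs the algorithm always posts $|p_t|\le1$, because $\hat q_t\in\B$.

\subsection{Proof of Corollary~\ref{cor:sample}}

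Prices depend on the sample, so we need a bound that is uniform in the price. Expectations of suprema
may be read as outer expectations.

\begin{lemma}\label{lem:uniform}
Fix a day $t$. Let $\lambda_m$ be the empirical measure of $m$ independent draws from a population
$\lambda$, and put $\Delta(p)=|q_{\lambda_m,t}(p)-q_{\lambda,t}(p)|$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\kappa_t=0$ and all sets are polytopes with at most $V$ vertices, then
$\E\sup_p\Delta(p)^2\le Cd\log(2mV)/m$.
\item If $0<\kappa_t\le1$, then $\E\sup_{|p|\le1}\Delta(p)^2\le Cd\log(2m/\kappa_t)/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetrization, the expectation is at most
$4\,\E\sup_p|m^{-1}\sum_i\epsilon_iq_{\theta_i,t}(p)|^2$, with independent uniform signs $\epsilon_i$.
For fixed $z_1,\dots,z_m\in\B$, the Hilbert-space Hoeffding inequality \citep{pinelis} states that
$\Pr(|m^{-1}\sum_i\epsilon_iz_i|^2\ge u)\le2e^{-mu/2}$. A union bound and integration show that the
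expected maximum over $J$ such tuples is at most $2(1+\log(2J))/m$. Now condition on the sample.

In case (a), the tuple of responses is determined by the signs of $p\cdot(z-z')$ over at most $mV^2$
pairs of vertices. An arrangement of $H$ hyperplanes in $\R^d$ has at most
$\sum_{i\le d}2^i\binom Hi\le(2H+1)^d$ sign patterns. So $J\le(2mV^2+1)^d$.

In case (b), $q_{\theta,t}(p)$ is the projection of $-p/\kappa_t$ onto $R_\theta(x_t)$, and is thus
$1/\kappa_t$-Lipschitz in $p$. A $(\kappa_t/m)$-net of $\B$ with $J\le(1+2m/\kappa_t)^d$ points
approximates every response within $1/m$.
\end{proof}

For part (a) of the corollary, condition on the households and apply Proposition~\ref{prop:oracle} with
$\tilde\mu=\mu_0$. Then take expectations, using \eqref{eq:tune} and Lemma~\ref{lem:uniform}(a).

For part (b), mark each simulated type $\theta_i$ independently with probability
$\Lambda^{-1}(d\mu/d\nu)(\theta_i)$. The marks are used only in the analysis. Their number $m$ is
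binomial with mean $M/\Lambda$, and given the marked indices, the marked types are independent draws
from $\mu$. By Chebyshev's inequality, $m<M/(2\Lambda)$ has probability at most $4\Lambda/M$. This event
contributes at most $8T\Lambda/M$ to the expected regret. Otherwise the uniform distribution $\tilde\mu$
on the marked indices has relative entropy $\log(M/m)\le K$ with respect to the prior. Apply
Proposition~\ref{prop:oracle} conditionally on the draws and marks, and then
Lemma~\ref{lem:uniform}(b) conditionally on the marked indices. Here $\bar\kappa=1/2$. \qed

\subsection{Proofs of Theorem~\ref{thm:param} and Corollary~\ref{cor:universal}}

\begin{lemma}\label{lem:stable}
Let $R,R'\subset\B$ be compact convex sets with $d_H(R,R')\le\eps$. Let $|p|\le1$ and $0<\kappa\le1$.
The minimizers $q,q'$ of $\phi(z)=p\cdot z+\frac\kappa2|z|^2$ over $R,R'$ satisfy
$|q-q'|^2\le4\eps/\kappa$.
\end{lemma}
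\begin{proof}
Choose $z\in R$ with $|z-q'|\le\eps$. Optimality gives $\nabla\phi(q)\cdot(z-q)\ge0$, and
$|\nabla\phi|\le2$ on $\B$. Hence $\nabla\phi(q)\cdot(q'-q)\ge-2\eps$. Likewise
$\nabla\phi(q')\cdot(q-q')\ge-2\eps$. The left sides sum to $-\kappa|q-q'|^2$.
\end{proof}

A \emph{model type} is a rule that maps $(x_1,\dots,x_t)$ to a nonempty compact convex subset of $\B$.
Model types form a library if the context is taken to include the past contexts.

\begin{lemma}\label{lem:cover}
Suppose there are $N$ model types such that, for every $\theta\in\Theta$ and every context sequence,
one of them is within Hausdorff distance $\eps\in(0,1]$ of $R_\theta(x_t)$ on all days $t\le T$. Let
$K>0$ with $K\ge\log N$. Run Algorithm~\ref{alg} with the uniform prior on the model types,
$\eta=\eta_K$ and $\kappa_t=\sqrt\eps$. For every population and all normalized costs,
$\E\,\Reg_T\le\cE_T(K)+9T\sqrt\eps$.
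\end{lemma}
\begin{proof}
Fix the context sequence. Send each $\theta$ to the first model type that approximates it, and let
$\tilde\mu$ be the image of $\mu$ under this measurable map. Its relative entropy with respect to the
prior is at most $\log N$. Lemma~\ref{lem:stable} and Jensen's inequality give
$|q_{\mu,t}(p_t)-q_{\tilde\mu,t}(p_t)|^2\le4\sqrt\eps$. Proposition~\ref{prop:oracle} then bounds the
expected regret by $\cE_T(K)+8T\sqrt\eps+T\sqrt\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Divide $[0,1]^k$ into $\lceil AT^2\rceil^k\le e^K$ equal cubes. Choose one type from each cube that
meets $\Theta$, and apply Lemma~\ref{lem:cover} with $\eps=T^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
The nonempty compact convex subsets of $\B$ form a compact metric space, so $\Theta$ is separable. Let
$\nu$ give positive mass to every point of a countable dense set. Given $\mu$ and $\eps>0$, finitely
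many $\eps$-balls centered in this set cover all but $\eps$ of the mass of $\mu$. Send each covered type
to the center of the first ball containing it, and all other types to the first center. The image
$\tilde\mu$ has finite relative entropy with respect to $\nu$ and does not depend on $T$. By
Lemma~\ref{lem:stable}, $|q_{\mu,t}(p_t)-q_{\tilde\mu,t}(p_t)|^2\le4\eps/\kappa+4\eps$.
Proposition~\ref{prop:oracle} gives $\limsup_T\E\,\Reg_T/T\le\kappa/2+8\eps(1+1/\kappa)$. Let
$\eps\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:devices}}

Hausdorff distance is subadditive under Minkowski sums. Also, a linear function has a unique minimizer
on a sum if it has one on each summand. It is therefore enough to treat one device. Substitute
$\omega^{(i)}_j=a^{-j}g_iq_j^{(i)}$. The state equation becomes
\[
a^{-j}S_j=S_0+\sum_{l\le j}a^{-l}c_l+\Sigma_j,\qquad\Sigma_j=\sum_{l\le j}\sum_i\omega_l^{(i)} .
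\]
The constraints are now bounds on the $\omega_j^{(i)}$ and the $\Sigma_j$. So the device's set is the
image of a polytope $\{\omega:W\omega\le b\}$ under a linear map $U$, where $W$ does not depend on
$(\theta,x)$.

For (a), the hypotheses make $b$ and $U$ bounded and Lipschitz in $\theta$, uniformly in $x$, and the
polytopes are uniformly bounded. The theorem of \citet{hoffman} gives a constant $C_W$ such that any two
nonempty sets $\{W\omega\le b\}$ and $\{W\omega\le b'\}$ are within Hausdorff distance $C_W|b-b'|$. This
proves (a).

For (b), there is one mode, so every constraint bounds some $\Sigma_j$ or some $\Sigma_j-\Sigma_{j-1}$,
where $\Sigma_0=0$. Active constraints of the second kind tie consecutive $\Sigma_j$ into runs that move
together. A run is fixed if it contains $\Sigma_0$ or has an active constraint of the first kind. Along
an edge, exactly one run is free. In the variable $q$, every edge is therefore parallel to
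$\mathbf e_i$ or to $a^i\mathbf e_i-a^j\mathbf e_j$ with $i<j$, where the $\mathbf e_i$ are the
coordinate vectors. A tie requires $p$ to be orthogonal to an edge. If no coordinate of $p$ is zero,
this forces $a^{j-i}=p_i/p_j$ for some $i<j$. That holds for finitely many $a$, hence with
$\nu$-probability zero. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All consumption and noise will lie on the first coordinate axis, which we identify with $\R$. Fix
$\gamma\in(0,1)$ and an integer $L\ge1$, and put $m=\lceil T/L\rceil$. The contexts $1,\dots,m$ are shown
in order, each for $L$ consecutive days, until day $T$. The library has one flexible type $\circ$ with set
$[-1,1]$, and inflexible types $\theta\in\{\pm1\}^m$ with $R_\theta(j)=\{\theta_j\}$.

Let $U$ be the uniform law on $\{\pm1\}^m$. For $\sigma\in\{\pm1\}^m$, let $P_\sigma$ be the product law
with coordinate means $\gamma\sigma_j$. Define
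\[
\nu=\gamma\delta_\circ+(1-\gamma)U,\qquad\mu_\sigma=\gamma\delta_\circ+(1-\gamma)P_\sigma .
\]
Then
\begin{equation}\label{eq:klbound}
\KL(\mu_\sigma\|\nu)=(1-\gamma)\,m\sum_{i\ge1}\frac{\gamma^{2i}}{2i(2i-1)}
\le(1-\gamma)\frac{m\gamma^2}{2(1-\gamma^2)}\le\frac{m\gamma^2}2 .
\end{equation}
On a day with context $j$, demand is $q_t=\alpha\sigma_j+\gamma v_t$, where $\alpha=\gamma(1-\gamma)$. The
flexible consumption $v_t\in[-1,1]$ is a known function of the posted tariff. Direct control takes
$v_t=-(1-\gamma)\sigma_j$ and incurs zero cost. We draw $\sigma$ uniformly and bound the average regret
from below, which gives the same bound for some $\sigma$.

\medskip\noindent\emph{Part (a).} Take $L=1$ and $\gamma=\sqrt{2K/T}$, so that \eqref{eq:klbound} is at
most $K$. The history before day $t$ is independent of $\sigma_t$, and hence so is $v_t$. Therefore
$\E q_t^2\ge\alpha^2$ and $\E|q_t|\ge\alpha$. The two regrets are at least
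$\beta T\alpha^2/2=(1-\gamma)^2\beta K$ and $GT\alpha=(1-\gamma)G\sqrt{2KT}$.

\medskip\noindent\emph{Part (b).} Let the $\xi_t$ be independent $\mathcal N(0,s^2)$. Put
\[
M=\max\{K,s\sqrt{KT}\},\qquad\gamma^2=\tfrac14\min\{1,M/T\},\qquad L=1+\lfloor s^2/(4\gamma^2)\rfloor .
\]
We have $m\le1+T/L$ and $L\ge\max\{1,s^2/(4\gamma^2)\}$. Hence
\[
\frac{m\gamma^2}2\le\frac18+\frac18\min\Big\{M,\frac{M^2}{s^2T}\Big\}\le\frac{1+K}8\le K,
\]
where the second entry of the minimum is infinite if $s=0$.

Fix a day $t$ with context $j$. The history before block $j$ is independent of $\sigma_j$. After the known
terms $\gamma v$ are subtracted, the earlier observations in block $j$ are at most $L-1$ independent
$\mathcal N(\alpha\sigma_j,s^2)$ variables; there are none if $s=0$. The laws of the history under
$\sigma_j=\pm1$ thus have relative entropy at most $2(L-1)\gamma^2/s^2\le1/2$. By Pinsker's inequality
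their total variation distance is at most $1/2$. So $\Pr(\sigma_jv_t\ge0)\ge1/4$, and on this event
$|q_t|\ge\alpha\ge\gamma/2$. The two regrets are at least
\[
\frac{\beta T\gamma^2}{32}=\frac{\beta\min\{T,M\}}{128}\qquad\text{and}\qquad
\frac{GT\gamma}8=\frac{G\min\{T,\sqrt{TM}\}}{16}.
\]
Finally, $M\ge\cE_T(K)/5$. \qed

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

The final assertion follows from the two bounds, since $D(\gamma)=0$ for $\gamma>1$. We prove the bounds in
turn.

\subsection{Upper bound}

We may assume that $D(\gamma)<\infty$. We may also assume that $\gamma\le1/8$, since otherwise the bound
exceeds $2T$. We adapt the expert construction of \citet{bendavid} and \citet{rakhlin} so that it produces
convex sets.

Let $\mathcal S$ be a $\gamma$-net of the unit sphere with at most $(3/\gamma)^d$ points. A context sequence
determines $T|\mathcal S|$ queries $(x_t,p)$ with $p\in\mathcal S$, ordered first by $t$ and then by a fixed
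order on $\mathcal S$. The \emph{label} of type $\theta$ at a query is
$\lfloor h_\theta(x_t,p)/(2\gamma)\rfloor$. It takes at most $3/\gamma$ values. For $\Omega\subset\Theta$, let
$\dim\Omega$ be the largest depth of a tree $\gamma$-shattered by types in $\Omega$, with
$\dim\emptyset=-1$. At a given query, let $\Omega_l$ be the set of types in $\Omega$ with label $l$.

If $\Omega\ne\emptyset$ and $l'\ge l+2$, then $\Omega_l$ and $\Omega_{l'}$ cannot both have dimension
$\dim\Omega$. Otherwise, joining their trees under the root $(x_t,p,2\gamma l+3\gamma)$ would give a
shattered tree of depth $\dim\Omega+1$.

An \emph{expert} is specified by a list of at most $D(\gamma)$ distinct query positions, each with a label.
There are at most $(1+T(3/\gamma)^{d+1})^{D(\gamma)}\le e^{K_\gamma}$ experts. Each starts with
$\Omega=\Theta$. At an unlisted position it outputs the \emph{default label}, which is the smallest $l$
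maximizing $\dim\Omega_l$. At a listed position it outputs the listed label $l$ and replaces $\Omega$ by
$\Omega_l$.

Given $\theta$ and a context sequence, build a list as follows. Whenever the default label differs from the
label of $\theta$ by at least $2$, add that position with the label of $\theta$. Each addition keeps $\theta$
in $\Omega$. It also lowers $\dim\Omega$: if the label of $\theta$ preserved the dimension, so would the
default label, which we have just ruled out. The list therefore has at most $D(\gamma)$ entries. The
corresponding expert always outputs a label $l$ within $1$ of the label of $\theta$. Its \emph{estimate}
$2\gamma l+\gamma$ is thus within $3\gamma$ of $h_\theta(x_t,p)$.

Each expert defines a model type. On day $t$, it chooses a nonempty compact convex subset of $\B$ whose bill
is within $3\gamma$ of the expert's estimates at every $p\in\mathcal S$, or $\{0\}$ if there is none. For the
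expert built from $\theta$, the set $R_\theta(x_t)$ qualifies. So the chosen set and $R_\theta(x_t)$ have bills
within $6\gamma$ on $\mathcal S$. Bills are $1$-Lipschitz in $p$, so they are within $8\gamma$ on the unit
sphere. For compact convex sets this means Hausdorff distance at most $8\gamma$. Lemma~\ref{lem:cover} with
$\eps=8\gamma$ proves the bound, since $9\sqrt8<26$.

\subsection{Lower bound}

We first show that pricing well reveals on which side of a threshold the bill lies.

\begin{lemma}\label{lem:decode}
Let $x\in\mathcal X$, $|p|=1$ and $|a|\le1$. There are a normalized cost $F$ and a unit vector $f$, depending
only on $(p,a,\gamma)$, with the following property. Suppose $\sigma\in\{\pm1\}$ and
$\sigma(h_\theta(x,p)-a)\ge\gamma$. Put $R=\frac12\B+\frac12R_\theta(x)$. Then for every $z\in R_\theta(x)$ and
every $v\in\B$ with $\sigma f\cdot v\ge0$,
\[
F\big((v+z)/2\big)-\min_RF\ge c\gamma^4 .
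\]
\end{lemma}
\begin{proof}
Choose a unit vector $f\perp p$. Put $\delta=\gamma/12$ and $u=p+\delta f$, and define
\[
F(q)=\tfrac12\,p\cdot q+\tfrac1{16}\tau(q)^2,\qquad\tau(q)=u\cdot q+\tfrac12(1-a).
\]
We have $|u|\le1.01$, so $-1.01\le\tau\le2.01$ on $\B$. Since $\nabla F=(4p+\tau u)/8$, the cost is convex
and normalized.

Let $q^*$ minimize $F$ on $R$, and put $\tau^*=\tau(q^*)$ and
\[
\pi=8\nabla F(q^*)=(4+\tau^*)p+\tau^*\delta f .
\]
Then $2\le|\pi|\le7$, and $\pi$ is a positive multiple of $p+\omega f$ for some $|\omega|\le\delta$. The point
$q^*$ minimizes $\pi\cdot q$ on $R$, while the minimum of $p\cdot q$ on $R$ is $\frac12(h_\theta(x,p)-1)$. As
$R\subset\B$, it follows that
\[
0\le p\cdot q^*-\tfrac12(h_\theta(x,p)-1)\le2\delta .
\]
Hence $|\tau^*-\frac12(h_\theta(x,p)-a)|\le3\delta=\gamma/4$, and so $\sigma\tau^*\ge\gamma/4$. The unit vector
$\bar\pi=\pi/|\pi|$ therefore satisfies
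\[
\sigma f\cdot\bar\pi\ge\frac\gamma4\cdot\frac\gamma{12}\cdot\frac17=\frac{\gamma^2}{336}.
\]
Let $q=(v+z)/2$. We have $\bar\pi\cdot q^*=\frac12(h_\theta(x,\bar\pi)-1)$ and
$\bar\pi\cdot z\ge h_\theta(x,\bar\pi)$. By convexity,
\[
F(q)-F(q^*)\ge\frac{|\pi|}8\,\bar\pi\cdot(q-q^*)\ge\frac{1+\bar\pi\cdot v}8\ge\frac{|v+\bar\pi|^2}{16}.
\]
Finally, $|v+\bar\pi|\ge\sigma f\cdot(v+\bar\pi)\ge\gamma^2/336$.
\end{proof}

A day's feedback may reveal later parts of a path through the tree. We therefore test only one randomly
placed node in each block of $\ell$ levels.

Put $m=\min\{T,\lfloor D(\gamma)/\ell\rfloor\}$, and assume $m\ge1$. Take a $\gamma$-shattered tree of depth
$m\ell$. Its thresholds satisfy $|a|\le1$, because $|h_\theta|\le1$ at unit prices. Split its levels into
consecutive blocks $B_1,\dots,B_m$ of size $\ell$. Independently draw a uniform path $\sigma$ and uniform levels
$J_t\in B_t$. The population is $\frac12\delta_\circ+\frac12\delta_{\theta_\sigma}$. On day $t\le m$, take the node
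of $\sigma$ at level $J_t$, and show its context together with the cost from Lemma~\ref{lem:decode}. Let $f_t$ be
the corresponding vector. After day $m$, use the zero cost. This instance is fixed before pricing begins.

Let $Z$ be the operator's internal randomness and $J=(J_1,\dots,J_m)$. Given $(\sigma,J,Z,y_{<t})$, the vector
$q_t\in\B$ is determined. Also $\E|y_t|^2\le1+s^2$. The Gaussian maximum-entropy bound and the chain rule for
mutual information give
\begin{equation}\label{eq:info}
I(\sigma;y_{\le m}\mid J,Z)\le\frac{md}2\log(1+s^{-2})\le\frac{m\ell}8 .
\end{equation}
Define $I_t=I(\sigma_{J_t};y_{<t}\mid\sigma_{<J_t},J,Z)$. The levels $J_t,\dots,J_m$ are independent of
$(\sigma,y_{<t},J_{<t},Z)$. Averaging over $J_t$ and using the chain rule,
\begin{align*}
I_t&=\frac1\ell\sum_{j\in B_t}I(\sigma_j;y_{<t}\mid\sigma_{<j},J_{<t},Z)
=\frac1\ell\,I(\sigma_{B_t};y_{<t}\mid\sigma_{B_1},\dots,\sigma_{B_{t-1}},J,Z)\\
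&\le\frac1\ell\,I(\sigma_{B_t};y_{\le m}\mid\sigma_{B_1},\dots,\sigma_{B_{t-1}},J,Z).
\end{align*}
Summing over $t$ and applying \eqref{eq:info} yields $\sum_{t\le m}I_t\le m/8$.

The consumption $v_t$ of type $\circ$ is determined by the tariff. So $f_t\cdot v_t$ is a function of
$(\sigma_{<J_t},J,Z,y_{<t})$. The sign $\sigma_{J_t}$ is uniform and independent of $(\sigma_{<J_t},J,Z)$.
Pinsker's inequality therefore gives
\[
\Pr(\sigma_{J_t}f_t\cdot v_t\ge0)\ge\tfrac12-\sqrt{I_t/2}.
\]
By Jensen's inequality these probabilities sum to at least $m/4$. Daily regret is nonnegative, and by
Lemma~\ref{lem:decode} it is at least $c\gamma^4$ on each of these events. The expected regret, averaged over
$(\sigma,J)$, is thus at least $c\gamma^4m/4$. The same bound holds for some fixed $(\sigma,J)$. \qed

\end{document}
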